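# Sparse Orthonormal Coordinates on the Simplex: About $\sqrt{2D}$ Parts per Log-Ratio Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** An isometric log-ratio (ilr) coordinate is exposed to contamination in every part it involves. Helmert, pivot and all other sequential binary partition bases contain a coordinate that involves all $D$ parts. We ask how far this can be avoided while keeping exact orthonormality. We construct ilr bases in which every coordinate involves at most $\sqrt{2D}+O(D^{1/4}\ln D)$ parts, and show that no basis does better than $\sqrt{2D}$. If each coordinate may involve at most $s$ parts, the largest number of coordinates reached by one part can be made $(1+o(1))(2D/s+\log_2 s)$ and no smaller. This holds for $(1+\eta)\sqrt{2D}\le s\le D$, with any fixed $\eta>0$. More generally, every subspace of codimension $c$ in $\mathbb R^D$ has an orthonormal basis of vectors with $O(c^{5/2}\sqrt D)$ nonzero entries. For the coordinatewise Huber estimator, the best basis raises the tolerable rate of independent cellwise contamination from about $(\ln 2)/D$ to about $(\ln2)/\sqrt{2D}$. We also obtain the sharp trade-off between this rate and the gross cellwise sensitivity.

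*MSC 2020:* 62F35, 15B10, 42C15.

## 1 Introduction

Suppose a laboratory reports $D=50$ elements per soil sample, and each reading is grossly wrong with probability $2\%$. The analyst passes to ilr coordinates and computes a robust location estimate in each. In any of the customary bases, one coordinate uses all fifty parts. It is corrupted in about $64\%$ of the samples, so its estimate can be carried arbitrarily far. Yet there is another orthonormal basis in which the worst coordinate is corrupted in only about $42\%$ of the samples, and in which all the estimates stay bounded (Example 3.6).

Templ (2026) identified the two counts that govern this propagation: the number of parts in a coordinate, and the number of coordinates reached by a part. He evaluated them for the Helmert basis and suggested balanced binary partitions as a way to even out the contamination across coordinates. But the first balance of any sequential binary partition involves every part. How small can the two counts be made over *all* ilr bases, and can they be small together?

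Several lines of work come close. Standard ilr bases are built from trees of parts (Egozcue et al., 2003; Egozcue and Pawlowsky-Glahn, 2005), as are the recent bases of Yamada et al. (2026). Mert et al. (2016) study error propagation in pivot coordinates. In matrix theory, Cheon and Shader (2000) found the least *total* number of nonzero entries in an orthogonal matrix with a column free of zeros. It is about $D\log_2D$ and is attained by Haar-type bases, which retain a contrast of full support.

Closest to our question is the factor width rank of Boman et al. (2005), the least number of $s$-sparse rank-one terms needed to represent a positive semidefinite matrix. Johnston et al. (2025) show that it equals the ordinary rank for banded and arrowhead matrices, and they bound it below by covering numbers. In that language we ask for the least $s$ at which the centring matrix, which has no zero entry, has factor width rank $D-1$. Covering gives a lower bound of about $\sqrt D$. We know of no earlier construction with $s=o(D)$.

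Our contributions are the following.

1. **Minimal width** (Sections 2–3). Every ilr basis has a coordinate with at least $\sqrt{2D}$ parts, and an explicit basis attains this bound asymptotically (Theorem 3.5). The order $\sqrt D$ is attainable in every subspace of bounded codimension (Theorem 3.8).
2. **The width–spread trade-off** (Sections 2 and 4). Given a limit $s$ on the parts per coordinate, the optimal limit on the coordinates per part is asymptotically $2D/s+\log_2s$ (Theorem 4.3).
3. **Breakdown and influence** (Section 5). For the coordinatewise Huber functional, the first count determines the breakdown rate and the second the gross cellwise sensitivity. This gives the optimal frontier between them (Theorem 5.3).

The construction divides the parts into about $\sqrt{2D}$ groups and compares every pair of groups. These comparisons are sparse but redundant. Adding to each a few short within-group log-ratios makes them exactly orthonormal.

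The tools are classical: Naimark dilation of frames (see Han and Larson, 2000), the tree bases of Alpert et al. (1993), and the Hodge decomposition of edge flows on a complete graph (see Jiang et al., 2011). One lower bound adapts the random-sign argument of Hansel (1964) and Katona and Szemerédi (1967). Section 6 discusses the scope of the results.

## 2 Contrast matrices and their supports

### 2.1 Width and spread

Let $D\ge2$ and $[D]=\{1,\dots,D\}$. A *basis matrix* of a subspace is a matrix whose columns form an orthonormal basis of it. A *contrast matrix* $V=(v_{jl})$ is a basis matrix of $\mathbf 1^\perp\subset\mathbb R^D$. The ilr coordinates of a composition $x$ are $\operatorname{ilr}(x)=V^\top\ln x$.

We call a unit vector *full* if it has no zero entry. The proofs require us to treat $u^\perp$ for every full $u$.

**Definition 2.1 (Width and spread).** The *width* $s(A)$ of a matrix $A$ is the largest number of nonzero entries in a column. Its *spread* is $r(A)=s(A^\top)$. With minima taken over contrast matrices, put
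$$
s^*(D)=\min_V s(V),\qquad r^*(D,s)=\min\{r(V):s(V)\le s\}.
$$

Width and spread are both subadditive and submultiplicative. In Templ's notation, $s(V)=\max_l|\mathcal J_l|$ and $r(V)=\max_j|\mathcal L_j|$, where
$$
\mathcal J_l=\{j:v_{jl}\ne0\},\qquad \mathcal L_j=\{l:v_{jl}\neq0\}.
$$

**Definition 2.2 (Cellwise contamination).** Each part $x_j$ is multiplied by a factor $\delta_j$. The factors are independent of one another and of $x$. With probability $1-\varepsilon$ we have $\delta_j=1$. Otherwise part $j$ is *hit*, and $\delta_j$ is drawn from a distribution $G_j$ on $(0,\infty)$.

This is Templ's model, except that $G_j$ may depend on the part. The ilr vector moves by $V^\top\ln\delta$. For atomless $G_j$, coordinate $l$ therefore changes with probability
$$
1-(1-\varepsilon)^{|\mathcal J_l|} \tag{1}
$$
(Templ, 2026, Section 3.5). Minimising the largest of these probabilities means minimising the width.

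### 2.2 Lower bounds

**Theorem 2.3 (Lower bounds on width and spread).** Let $u\in\mathbb R^D$ be full and let $V$ be a basis matrix of $u^\perp$. Put $r=r(V)$, and let $s$ be a real number with $s(V)\le s\le D$. Then

1. $s\ge\sqrt{2D}$;
2. $rs\ge2(D-1)$;
3. $r+2\log_2r+3\ge 2D/s+\log_2s$.

*Proof.* After changing the signs of some rows we may assume $u>0$. Since $VV^\top=I-uu^\top$, distinct rows of $V$ have negative inner product.

*Step 1: Counting opposite signs.* Any two rows have entries of strictly opposite signs in some column. Column $l$ provides this for at most $|\mathcal J_l|^2/4$ pairs. Hence
$$
\sum_{l=1}^{D-1}|\mathcal J_l|^2\ge2D(D-1). \tag{2}
$$
The left side is at most $(D-1)s^2$. Since $\sum_l|\mathcal J_l|\le Dr$, it is also at most $sDr$. This proves parts 1 and 2.

*Step 2: Wide columns.* Call column $l$ *wide* if $|\mathcal J_l|>s/r$, and *narrow* otherwise. The narrow columns contribute at most $(s/r)Dr=sD$ to the sum in (2). Thus
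$$
\frac1D\sum_{l\text{ wide}}|\mathcal J_l|\ \ge\ \frac{2(D-1)}s-1\ \ge\ \frac{2D}s-2, \tag{3}
$$
where we used $s\ge2$. The number $N$ of wide columns is at most $Dr^2/s$, so $N+1\le2Dr^2/s$.

*Step 3: Narrow columns.* Let row $j$ have $n_j$ nonzero entries in narrow columns, and let $\bar n$ be the mean of the $n_j$. Give each narrow column an independent uniform random sign. Say that row $j$ *survives* if each of those $n_j$ entries has the sign of its column. This has probability $2^{-n_j}$.

Two surviving rows have nonnegative inner product over the narrow columns, hence negative inner product over the wide ones. At most $N+1$ vectors in $\mathbb R^N$ can have pairwise negative inner products, so at most $N+1$ rows survive. By Jensen's inequality,
$$
D2^{-\bar n}\le\sum_j2^{-n_j}\le N+1\le 2Dr^2/s .
$$
Therefore $\bar n\ge\log_2s-2\log_2r-1$. The sum of $\bar n$ and the left side of (3) is the mean number of nonzero entries in a row, which is at most $r$. Part 3 follows. ∎

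## 3 Contrast matrices of minimal width

We now show that part 1 of Theorem 2.3 is asymptotically sharp.

### 3.1 Frames, trees and exterior powers

Write $P_W$ for the orthogonal projector onto $W$. A *frame matrix* of $W$ is a matrix $F$ with $FF^\top=P_W$. Its columns lie in $W$, and $F^\top F=I-P_{\ker F}$. We use two immediate facts:

- If $E$ has orthonormal columns, then $EF$ is a frame matrix of $EW$ with the same kernel as $F$.
- Frame matrices of mutually orthogonal subspaces, placed side by side, form a frame matrix of the sum. Its kernel is the direct sum of their kernels.

**Lemma 3.1 (Dilation).** Let $F$ be a frame matrix of $W$ and $Q$ a basis matrix of $\ker F$. Let $A$ have $\dim\ker F$ orthonormal columns, all in $W^\perp$. Then $F+AQ^\top$ is a basis matrix of $W\oplus\operatorname{ran}A$, and
$$
s(F+AQ^\top)\le s(F)+s(A)\,r(Q),\qquad r(F+AQ^\top)\le r(F)+r(A)\,s(Q).
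$$

*Proof.* Put $X=F+AQ^\top$. Since $F^\top A=0$, we have $X^\top X=F^\top F+QQ^\top=I$. Since $FQ=0$, we have $XX^\top=P_W+AA^\top$. The bounds follow from subadditivity and submultiplicativity. ∎

A *splitting tree* on a finite set is a binary tree of subsets, with the whole set as root. Each internal node is the disjoint union of its two children, which may be empty. Each leaf has at most one element.

**Lemma 3.2 (Tree bases).** Fix a splitting tree on the column indices of a matrix $T$. Let $\rho(S)$ be the rank of the columns indexed by $S$. Then $\ker T$ has an orthonormal basis in which each vector is assigned to a node containing its support, and each internal node $S$ receives at most $\rho(S)$ vectors. A leaf receives a vector only if it indexes a zero column.

*Proof.* The space $K_S=\ker T\cap\mathbb R^S$ has dimension $|S|-\rho(S)$. At a leaf, take an orthonormal basis of $K_S$. At a node with children $S',S''$, take one of $K_S\ominus(K_{S'}\oplus K_{S''})$. The latter space has dimension $\rho(S')+\rho(S'')-\rho(S)\le\rho(S)$. ∎

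The *halving tree* on $m$ elements splits each set as evenly as possible. A node at depth $t$ has at most $\lceil m/2^t\rceil$ elements. For an integer $b\ge1$, it can have more than $b$ elements only if $2^t<m/b$. Consequently,
$$
\text{fewer than }2m/b\text{ nodes have more than }b\text{ elements.} \tag{4}
$$
For $T=u^\top$ with $u\in\mathbb R^m$ full, the halving tree gives the *Haar basis* of $u^\perp$. It has one vector per internal node, and spread at most $\lceil\log_2m\rceil$.

We give the exterior power $\Lambda^p\mathbb R^k$ its standard orthonormal basis, indexed by the $p$-subsets of $[k]$. For a matrix $B$, the columns of $\Lambda^pB$ are the wedge products of $p$ distinct columns of $B$. Its entries are the $p\times p$ minors of $B$. For a unit vector $\alpha\in\mathbb R^k$, put $Z_p(\alpha)=\Lambda^p(\alpha^\perp)$, and define $\partial_p:\Lambda^{p+1}\mathbb R^k\to\Lambda^p\mathbb R^k$ by
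$$
\partial_p(x_0\wedge\dots\wedge x_p)=\sum_{t=0}^p(-1)^t(\alpha^\top x_t)\,x_0\wedge\dots\wedge\widehat{x_t}\wedge\dots\wedge x_p .
$$

**Lemma 3.3 (Exterior powers).**

1. If $B$ is a basis matrix of $W$, then $\Lambda^pB$ is a basis matrix of $\Lambda^pW$, with width at most $s(B)^p$ and spread at most $r(B)^p$.
2. The matrix $\partial_p$ is a frame matrix of $Z_p(\alpha)$ with kernel $Z_{p+1}(\alpha)$. It has width at most $p+1$ and spread at most $k$.

*Proof.* Wedge products of an orthonormal basis of $W$ form an orthonormal basis of $\Lambda^pW$. Expanding a wedge product gives the width bound. The spread bound follows from $(\Lambda^pB)^\top=\Lambda^p(B^\top)$.

For part 2, use the orthogonal decomposition
$$
\Lambda^{p+1}\mathbb R^k=(\alpha\wedge Z_p(\alpha))\oplus Z_{p+1}(\alpha).
$$
The map $\partial_p$ vanishes on the second summand. On the first it is the isometry $\alpha\wedge z\mapsto z$. Finally, an entry of $\partial_p$ can be nonzero only if its row index is a subset of its column index. ∎

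### 3.2 The construction

Let $u\in\mathbb R^D$ be full. To *group $u$ into $k$ groups*, partition $[D]$ into sets $I_1,\dots,I_k$ whose sizes differ by at most one. Let $u_{(i)}$ agree with $u$ on $I_i$ and vanish elsewhere. Set $\alpha_i=\|u_{(i)}\|$, and let $E$ have columns $u_{(i)}/\alpha_i$.

Then $\alpha\in\mathbb R^k$ is full and $E\alpha=u$. The matrix $E$ has orthonormal columns, spread $1$ and width $\lceil D/k\rceil$. Let $B$ collect the Haar bases of the spaces $u^\perp\cap\mathbb R^{I_i}$. It has $D-k$ columns, and
$$
u^\perp=E(\alpha^\perp)\oplus\operatorname{ran}B. \tag{5}
$$
We call $(E,\alpha,B)$ the *data* of the grouping.

**Proposition 3.4 (Orthonormalising the pairwise comparisons).** Group a full $u\in\mathbb R^D$ into $k\ge2$ groups, with data $(E,\alpha,B)$. Let $M\ge0$, and let $Q$ be a basis matrix of
$$
Z_2(\alpha)\oplus\mathbb R^M\subseteq\Lambda^2\mathbb R^k\oplus\mathbb R^M.
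$$
Suppose that a positive integer $b$ satisfies
$$
k^2/2+M\le(1-2/b)D. \tag{6}
$$
Then $u^\perp$ has a basis matrix $V$ with
$$
s(V)\le2\lceil D/k\rceil+b\,r(Q),\qquad r(V)\le k+\log_2\bigl(2\lceil D/k\rceil\bigr)+b\,s(Q). \tag{7}
$$

*Proof.* Let $F$ be $E\partial_1$ with $M$ zero columns appended. By Lemma 3.3, it is a frame matrix of $E(\alpha^\perp)$ with width at most $2\lceil D/k\rceil$ and spread at most $k$. Its kernel is $Z_2(\alpha)\oplus\mathbb R^M$, of dimension $d=\binom{k-1}2+M$.

By (4), at least $D-k-2D/b$ columns of $B$ belong to nodes with at most $b$ elements. Since $\binom{k-1}2+k\le k^2/2$, condition (6) says that there are at least $d$ such columns. Let $A$ consist of $d$ of them. Then $s(A)\le b$. Also $r(A)\le b$, because the nodes containing a given index have distinct sizes.

Let $V$ consist of $F+AQ^\top$ and the unused columns of $B$. By (5) and Lemma 3.1, it is a basis matrix of $u^\perp$. The unused columns have width at most $\lceil D/k\rceil$ and spread at most $\log_2(2\lceil D/k\rceil)$. Together with the bounds of Lemma 3.1, this gives (7). ∎

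**Theorem 3.5 (Minimal width).** As $D\to\infty$,
$$
\sqrt{2D}\ \le\ s^*(D)\ \le\ \sqrt{2D}+O(D^{1/4}\ln D).
$$
The same bounds hold for basis matrices of $u^\perp$, uniformly over full $u\in\mathbb R^D$.

*Proof.* The lower bound is Theorem 2.3. For large $D$, apply Proposition 3.4 with
$$
M=0,\qquad b=\lceil D^{1/4}/\ln D\rceil,\qquad k=\bigl\lfloor\sqrt{2D(1-2/b)}\bigr\rfloor,\qquad Q=\Lambda^2H,
$$
where $H$ is the Haar basis matrix of $\alpha^\perp$. Condition (6) holds, and $r(Q)\le\lceil\log_2k\rceil^2$ by Lemma 3.3. Hence
$$
s(V)\le\sqrt{2D}+O(\sqrt D/b)+O(b\ln^2D)=\sqrt{2D}+O(D^{1/4}\ln D).\qquad∎
$$

**Example 3.6 (Fifty parts).** Take five groups $I_1,\dots,I_5$ of ten parts, and use the Helmert basis within each. The first six Helmert contrasts of $I_1$ involve only seven parts. Label them $a_{pq}$, for $1\le p<q\le4$. Let $(h_{ip})$ be the $5\times4$ Helmert matrix, and replace these six contrasts by the ten vectors
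$$
\frac{\mathbf 1_{I_j}-\mathbf 1_{I_i}}{\sqrt{50}}+\sum_{p<q}(h_{ip}h_{jq}-h_{iq}h_{jp})\,a_{pq},\qquad1\le i<j\le5 .
$$
By Lemmas 3.1 and 3.3, these and the other $39$ within-group contrasts form a contrast matrix. Its width is at most $20+7=27$. At $\varepsilon=0.02$, the probability (1) is at most $1-0.98^{27}\approx0.42$.

For $D=1024$, take $32$ groups, let $A$ consist of $465$ of the $512$ two-part Haar contrasts, and let $Q=\Lambda^2H$. The width is then at most $64+2\cdot5^2=114$.

**Remark 3.7 (An even contamination profile).** By (2), in the basis of Theorem 3.5 all but $o(D)$ coordinates involve $(1+o(1))\sqrt{2D}$ parts. This gives, asymptotically, the even profile that Templ sought from balanced partitions.

### 3.3 Several linear constraints

The residual space of a compositional PCA with $q$ components has codimension $q+1$ in $\mathbb R^D$. Its constraints depend on the loadings and have no symmetry. The square-root order is nevertheless attainable.

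**Theorem 3.8 (Subspaces of small codimension).** There is an absolute constant $C$ such that every subspace $W\subset\mathbb R^D$ of codimension $c\ge1$ has a basis matrix of width at most $Cc^{5/2}\sqrt D$. If $P_W$ has no zero entry, every basis matrix of $W$ has width at least $\sqrt D$.

*Proof.* If $V$ is a basis matrix, then $P_W=VV^\top$ has at most $Ds(V)^2$ nonzero entries. This gives the second claim.

For the first, put $k=\lfloor\sqrt D/(2c^{3/2})\rfloor$. If $k=0$, then $D<2c^{3/2}\sqrt D$ and any basis will do. Otherwise $ck\le c^2k^2\le D/4$.

*Step 1: Grouping.* Split $[D]$ evenly into $I_1,\dots,I_k$. The space $W_i=W\cap\mathbb R^{I_i}$ is the kernel of a matrix of rank at most $c$ on $\mathbb R^{I_i}$. Give it a basis by Lemma 3.2 with the halving tree. By (4) with $b=8c$, at most $D/4$ of all these vectors have more than $8c$ nonzero entries. So at least $D-ck-D/4\ge D/2$ of them have at most $8c$. Call these *short*.

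Let $E$ collect orthonormal bases of the spaces $\mathbb R^{I_i}\ominus W_i$. It has $d\le ck$ columns and width at most $\lceil D/k\rceil$. Moreover,
$$
W=EW'\oplus W_1\oplus\dots\oplus W_k
$$
for a subspace $W'\subset\mathbb R^d$ of codimension $c$. If $W'=\{0\}$, we are done.

*Step 2: A small sparse frame.* Let $a_1,\dots,a_c$ be an orthonormal basis of $(W')^\perp$. Then $\|a_1\wedge\dots\wedge a_c\wedge x\|=\|P_{W'}x\|$. For a $(c+1)$-subset $J$, the $J$-coordinate of this wedge product is $f_J^\top x$, where $f_J$ is supported on $J$. Thus $P_{W'}=\sum_Jf_Jf_J^\top$.

By Carathéodory's theorem for cones, $P_{W'}$ is a positive combination of at most $d^2$ nonzero terms of this sum. We obtain a frame matrix $F$ of $W'$ with at most $d^2\le D/4$ columns. They are nonzero and carry distinct labels $J$.

*Step 3: Its kernel.* Put $h=\lceil\log_2d\rceil$, and name the rows of $F$ by binary strings of length $h$. List each label $J$ as $c+1$ such strings. Split the columns by the first digit of each of the $c+1$ strings in turn, then by the second digits, and so on. This is a splitting tree.

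After $t$ complete rounds, the columns in a node are supported on at most $(c+1)2^{h-t}$ rows, which bounds their rank. Each round has $c+1$ levels. Lemma 3.2 therefore gives a basis matrix $Q$ of $\ker F$ with
$$
r(Q)\le\sum_{t=0}^{h-1}(c+1)^22^{h-t}\le4(c+1)^2d .
$$

*Step 4: Dilation.* Apply Lemma 3.1 to $EF$, with short vectors as the columns of $A$. There are enough of them, since $\dim\ker F\le D/4$. Adjoin the unused basis vectors of the $W_i$. The result is a basis matrix of $W$ of width at most
$$
(c+1)\lceil D/k\rceil+32c^2(c+1)^2k=O(c^{5/2}\sqrt D).\qquad∎
$$

## 4 The trade-off between width and spread

The proof of Theorem 3.5 controls $r(Q)$ but not $s(Q)$, so a few parts may reach very many coordinates. To match part 3 of Theorem 2.3, we need both $r(Q)$ and $s(Q)$ to be $o(k)$. The bound of Lemma 3.3 cannot give this directly, since every basis matrix $H$ of $\alpha^\perp$ has $s(H)^2\ge2k$. We therefore dilate a second time.

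### 4.1 A doubly sparse basis for the kernel

Call a matrix *$\rho$-sparse* if its width and spread are both at most $\rho$. The implied constants in this subsection are absolute.

**Lemma 4.1 (A preliminary exponent).** For every full $u\in\mathbb R^D$, the space $u^\perp$ has an $O(D^{4/7})$-sparse basis matrix.

*Proof.* Suppose the statement holds in all dimensions with an exponent $\beta\ge1/2$. Apply Proposition 3.4 with
$$
M=0,\qquad b=4,\qquad k=\lfloor D^{1/(1+2\beta)}\rfloor,\qquad Q=\Lambda^2H,
$$
where $H$ is an $O(k^\beta)$-sparse basis matrix of $\alpha^\perp$. We may assume that $D$ is large enough for $k\ge2$. Condition (6) holds because $k\le\sqrt D$.

Both bounds in (7) are $O(D/k+k^{2\beta})$. The statement thus holds with exponent $2\beta/(1+2\beta)$. Starting from the trivial exponent $1$, we obtain $2/3$ and then $4/7$. ∎

**Lemma 4.2 (Doubly sparse kernel basis).** For every full $\alpha\in\mathbb R^k$ there is an $M=O(k^{49/25})$ such that $Z_2(\alpha)\oplus\mathbb R^M$ has an $O(k^{24/25})$-sparse basis matrix.

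*Proof.* We may assume that $k$ is large. Group $\alpha$ into $k_1=\lceil k^{14/25}\rceil$ groups, with data $(E,\alpha',B)$. Group $\alpha'$ into $k_2=\lceil k^{12/25}\rceil$ groups, with data $(E',\alpha'',B')$. The largest group sizes are
$$
m=\lceil k/k_1\rceil=O(k^{11/25}),\qquad m'=\lceil k_1/k_2\rceil=O(k^{2/25}).
$$
The matrix $B$ is $m$-sparse and $B'$ is $m'$-sparse. Taking the second exterior power of (5) gives the orthogonal decomposition
$$
Z_2(\alpha)=\Lambda^2(\operatorname{ran}B)\ \oplus\ \bigoplus_w\bigl(w\wedge EZ_1(\alpha')\bigr)\ \oplus\ (\Lambda^2E)Z_2(\alpha'), \tag{8}
$$
where $w$ runs over the columns of $B$. We give a frame matrix for each summand, and a basis matrix for the kernel of that frame matrix.

*Step 1: The first summand.* Use $\Lambda^2B$. It is $m^2$-sparse, with $m^2=O(k^{22/25})$, and its kernel is trivial.

*Step 2: The mixed summands.* Let $F'=(E'\partial_1,\ B')$, with $\partial_1$ formed from $\alpha''$. This is a frame matrix of $Z_1(\alpha')$ with width at most $2m'$ and spread at most $k_2+m'$. Its kernel is supported on the first $\binom{k_2}2$ coordinates. Any basis matrix of that kernel is therefore $k_2^2$-sparse and has at most $k_2^2=O(k^{24/25})$ columns.

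Each $w$ is a unit vector orthogonal to $\operatorname{ran}E$, so $x\mapsto w\wedge Ex$ is an isometry. Applying it to the columns of $F'$ gives a frame matrix $F_w$ of the summand indexed by $w$. It has the same kernel as $F'$, and width at most $2m^2m'=O(k^{24/25})$.

Row $\{i,j\}$ of $F_w$ equals $w_i(EF')_{j\cdot}-w_j(EF')_{i\cdot}$. It has at most $2(k_2+m')$ nonzero entries, and it vanishes for all but at most $2m$ choices of $w$. Placed side by side, the $F_w$ thus have spread at most $4m(k_2+m')=O(k^{23/25})$.

*Step 3: The last summand.* Use $(\Lambda^2E)\partial_2$, with $\partial_2$ formed from $\alpha'$. It has width at most $3m^2$ and spread at most $k_1$. Its kernel is $Z_3(\alpha')$, of dimension at most $k_1^3$. By Lemmas 4.1 and 3.3, this kernel has an $O(k_1^{12/7})$-sparse basis matrix, and $k_1^{12/7}=O(k^{24/25})$.

*Step 4: Assembly.* Together, these frame matrices form an $O(k^{24/25})$-sparse frame matrix $F$ of $Z_2(\alpha)$. Since (8) is orthogonal, $\ker F$ has a block-diagonal basis matrix $Q_0$, which is also $O(k^{24/25})$-sparse. The dimension of $\ker F$ is
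$$
M\le kk_2^2+k_1^3=O(k^{49/25}).
$$
Apply Lemma 3.1 in $\Lambda^2\mathbb R^k\oplus\mathbb R^M$, with the coordinate vectors of $\mathbb R^M$ as the columns of $A$. Since $s(A)=r(A)=1$, the resulting basis matrix has the required sparsity. ∎

### 4.2 Tightness of the lower bound

**Theorem 4.3 (Width–spread trade-off).** Let $0<\eta<1$. For all sufficiently large $D$ and all real $s$ with $(1+\eta)\sqrt{2D}\le s\le D$,
$$
1-\eta\ \le\ \frac{r^*(D,s)}{2D/s+\log_2s}\ \le\ 1+\eta .
$$
The same holds for basis matrices of $u^\perp$, uniformly over full $u$.

*Proof.* Put $\Phi=2D/s+\log_2s$. Both $s$ and $\Phi$ tend to infinity with $D$, uniformly over the stated range.

*Lower bound.* If $s(V)\le s$ and $r(V)\le\Phi$, part 3 of Theorem 2.3 gives $r(V)\ge\Phi-2\log_2\Phi-3$. This is at least $(1-\eta)\Phi$ for large $D$.

*Upper bound.* Put $\theta=1+\eta/2$ and $k=\lceil2\theta D/s\rceil$. For large $D$,
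$$
2\le k\le\frac{\theta}{1+\eta}\sqrt{2D}+1\le s .
$$
Fix an integer $b$, depending only on $\eta$, with $1-2/b>\theta^2/(1+\eta)^2$. Take $M$ and $Q$ from Lemma 4.2. Since $M=O(D^{49/50})$, condition (6) holds for large $D$. By (7),
$$
s(V)\le2\lceil D/k\rceil+b\,r(Q)\le s/\theta+2+O(bs^{24/25})\le s .
$$
In particular $2\lceil D/k\rceil\le s$. Since $k\le\theta\Phi+1$, the second bound in (7) gives
$$
r(V)\le 2\theta D/s+1+\log_2s+O(b\Phi^{24/25})\le(1+\eta)\Phi
$$
for large $D$. ∎

**Remark 4.4 (The two ends of the range).** At $s=D$ the theorem gives the spread $\log_2D$ of the Haar basis. At the other end, letting $\eta\to0$ slowly gives contrast matrices whose width and spread are both $(1+o(1))\sqrt{2D}$. These attain parts 1 and 2 of Theorem 2.3 simultaneously, to first order.

## 5 Breakdown and influence of coordinatewise estimators

We apply the results to the location functional of Templ (2026, Section 5.5). Let $\psi$ be Huber's function, with $c_\psi=\sup\psi$. With unit scales, the functional $\mu^\psi$ solves
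$$
\mathbb E\,\psi\bigl(\operatorname{ilr}_l(x)-\mu^\psi_l\bigr)=0,\qquad l=1,\dots,D-1. \tag{9}
$$
Let the clean ilr vector be normal with identity covariance. This assumption does not depend on $V$, and under it all bases give the same efficiency. Write $Z$ for a standard normal variable, and put $\gamma_0=c_\psi/\mathbb E\psi'(Z)$.

**Definition 5.1 (Breakdown rate and sensitivity).** The *breakdown rate* $\varepsilon^\dagger(V)$ is the infimum of those $\varepsilon$ for which the solutions of (9) under Definition 2.2 form an unbounded set as $G_1,\dots,G_D$ vary.

Following Templ, multiply part $j$ by a fixed $\delta$ with probability $\tau$, and leave the other parts alone. The *cellwise influence function* is the derivative of $\mu^\psi$ at $\tau=0$. The *gross cellwise sensitivity* $\gamma^*(V)$ is the supremum of its Euclidean norm over $j$ and $\delta$.

The breakdown rate concerns randomly placed outliers, as in Alqallaf et al. (2009), whose propagation calculation underlies the first formula below. In Templ's finite-sample breakdown value, by contrast, the positions are adversarial.

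**Proposition 5.2 (Robustness in terms of supports).** For every contrast matrix,
$$
\varepsilon^\dagger(V)=1-2^{-1/s(V)},\qquad\gamma^*(V)=\gamma_0\sqrt{r(V)} .
$$

*Proof.* Put $p_l=(1-\varepsilon)^{|\mathcal J_l|}$. Let $\xi$ be the shift of coordinate $l$, conditional on some part in $\mathcal J_l$ being hit. The bias $t$ of that coordinate solves
$$
p_l\,\mathbb E\psi(Z-t)+(1-p_l)\,\mathbb E\psi(Z+\xi-t)=0. \tag{10}
$$
If $p_l>1/2$, then $|\mathbb E\psi(Z-t)|\le c_\psi(1-p_l)/p_l<c_\psi$. This confines $t$ to a bounded interval independent of the $G_j$.

If $p_l<1/2$, let $G_j$ be the point mass at $\exp(L\operatorname{sgn}v_{jl})$ and let $L\to\infty$. Then $\xi\to\infty$. For each fixed $t$, the left side of (10) has limit at least $(1-2p_l)c_\psi>0$. It is nonincreasing in $t$, so the solutions tend to infinity. The threshold is therefore given by $(1-\varepsilon)^{s(V)}=1/2$.

Implicit differentiation of (9) shows that component $l$ of the influence function is
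$$
\mathbb E\psi(Z+v_{jl}\ln\delta)\big/\mathbb E\psi'(Z).
$$
It vanishes for $l\notin\mathcal L_j$. For $l\in\mathcal L_j$ its modulus is at most $\gamma_0$, and tends to $\gamma_0$ as $\delta\to\infty$. The supremum of the norm for part $j$ is thus $\gamma_0|\mathcal L_j|^{1/2}$. ∎

**Theorem 5.3 (Optimal breakdown rate and its cost).** As $D\to\infty$:

1. Every sequential binary partition basis has $\varepsilon^\dagger\sim(\ln2)/D$, whereas
$$
\max_V\varepsilon^\dagger(V)\sim\frac{\ln2}{\sqrt{2D}} .
$$
2. For fixed $0<\eta<1$, uniformly over $(\ln2)/D\le\varepsilon\le(1-\eta)(\ln2)/\sqrt{2D}$,
$$
\min\bigl\{\gamma^*(V)^2:\varepsilon^\dagger(V)\ge\varepsilon\bigr\}\ \sim\ \gamma_0^2\,\frac{2D\varepsilon+\ln(1/\varepsilon)}{\ln2}.
$$

*Proof.* Sequential binary partition bases have width $D$. Part 1 therefore follows from Proposition 5.2 and Theorem 3.5.

For part 2, the condition $\varepsilon^\dagger(V)\ge\varepsilon$ is equivalent to $s(V)\le s$, where $s=-\ln2/\ln(1-\varepsilon)$. We have $s\le(\ln2)/\varepsilon\le D$, and $s\sim(\ln2)/\varepsilon$ uniformly. Since $1/(1-\eta)>1+\eta$, also $s\ge(1+\eta)\sqrt{2D}$ for large $D$. The minimum equals $\gamma_0^2\,r^*(D,s)$. Apply Theorem 4.3 with an arbitrarily small tolerance in place of $\eta$. ∎

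## 6 Discussion

Orthonormality does not force any log-ratio coordinate to involve the whole composition. It forces every two parts to appear with opposite signs in some coordinate, and counting such pairs gives the minimal width to first order. Narrow coordinates then have a cost, because each part must enter more of them. For the coordinatewise Huber functional, this becomes an asymptotically exact exchange between breakdown rate and sensitivity.

### Assumptions and limitations

**(a) Exact zeros.** Width and spread count every nonzero loading, however small. That is appropriate for unbounded outliers. For contamination of moderate size, the magnitudes of the loadings also matter.

**(b) Orthonormal coordinates.** Theorem 5.3 optimises over the basis for one coordinatewise functional, and is not a limit on all estimators. Pairwise log-ratios, for instance, have width two but are not orthonormal for $D\ge3$.

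**(c) Lower-order terms.** We have not determined $s^*(D)$ exactly, nor the best dependence on $c$ in Theorem 3.8. The error terms in Section 4 decay slowly. At practical dimensions, the direct construction of Example 3.6 is the relevant one.

**(d) Interpretation.** The new coordinates are log-contrasts, but in general they are not balances. Estimates computed in them can be rotated into any preferred ilr basis for reporting.

## References

Alpert, B., Beylkin, G., Coifman, R. and Rokhlin, V. (1993). Wavelet-like bases for the fast solution of second-kind integral equations. *SIAM J. Sci. Comput.* 14, 159–184.

Alqallaf, F., Van Aelst, S., Yohai, V. J. and Zamar, R. H. (2009). Propagation of outliers in multivariate data. *Ann. Statist.* 37, 311–331.

Boman, E. G., Chen, D., Parekh, O. and Toledo, S. (2005). On factor width and symmetric H-matrices. *Linear Algebra Appl.* 405, 239–248.

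Cheon, G.-S. and Shader, B. L. (2000). Sparse orthogonal matrices and the Haar wavelet. *Discrete Appl. Math.* 101, 63–76.

Egozcue, J. J. and Pawlowsky-Glahn, V. (2005). Groups of parts and their balances in compositional data analysis. *Math. Geol.* 37, 795–828.

Egozcue, J. J., Pawlowsky-Glahn, V., Mateu-Figueras, G. and Barceló-Vidal, C. (2003). Isometric logratio transformations for compositional data analysis. *Math. Geol.* 35, 279–300.

Han, D. and Larson, D. R. (2000). Frames, bases and group representations. *Mem. Amer. Math. Soc.* 147, no. 697.

Hansel, G. (1964). Nombre minimal de contacts de fermeture nécessaires pour réaliser une fonction booléenne symétrique de $n$ variables. *C. R. Acad. Sci. Paris* 258, 6037–6040.

Jiang, X., Lim, L.-H., Yao, Y. and Ye, Y. (2011). Statistical ranking and combinatorial Hodge theory. *Math. Program.* 127, 203–244.

Johnston, N., Moein, S. and Plosker, S. (2025). The factor width rank of a matrix. arXiv:2405.11556.

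Katona, G. and Szemerédi, E. (1967). On a problem of graph theory. *Studia Sci. Math. Hungar.* 2, 23–28.

Mert, M. C., Filzmoser, P. and Hron, K. (2016). Error propagation in isometric log-ratio coordinates for compositional data: theoretical and practical considerations. *Math. Geosci.* 48, 941–961.

Templ, M. (2026). Log-ratio propagation on the simplex: a theory of cellwise contamination for compositional data. arXiv:2605.31345.

Yamada, D., Zhang, Q., Pence, T., Bendlin, B. B., Rey, F. and Singh, V. (2026). Tree-structured orthonormal decomposition of the Aitchison simplex. arXiv:2606.11646.
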